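# How Stable Must a Detector Be: An Integral Criterion for Jackknife Model Selection with Error Rate Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** AutoMS calibrates $K$ novelty detectors by the Jackknife and reports the one with the most discoveries. We determine how much stability this procedure needs in the worst case. Let $m$ and $n$ be the training and test sizes, and let $u$ be the tail level at which the threshold search is truncated. Assume $K\ge2$, $u\to0$ and $\log K=o(u\min\{m,n\})$. Consider symmetric detectors whose scores have density at most one and, when one training point is deleted, move by more than $Q(p)$ with probability at most $p$. We prove that AutoMS asymptotically controls the false discovery rate over all such detector sets if and only if
$$\int_{au^2/K}^{u^2}Q(p)\,\frac{dp}{p}=o(u)\qquad\text{for every }a\in(0,1).$$
For scores that move by at most $\kappa$ except with probability $\zeta$, this reads $\kappa\log K+\sqrt{K\zeta}=o(u)$. We also find the exact condition under the original assumption of AutoMS. Sufficiency rests on a finite-sample inequality for the relative error of the Jackknife tail estimate.

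The following terms are used throughout.

- FDP, the false discovery proportion, is the number of inliers reported as outliers divided by the number of reported points, with $0/0=0$.
- FDR, the false discovery rate, is $\mathbb E(\mathrm{FDP})$.
- A *detector* is a deterministic measurable rule that turns a sample $\mathcal D$ into a real score function $S_{\mathcal D}$, regardless of the order of the sample.
- $\mathcal D^{[-j]}$ is $\mathcal D$ without its $j$th point, and $Z$ is a fresh inlier.
- $G_{\mathcal D}(t)=\mathbb P(S_{\mathcal D}(Z)>t\mid\mathcal D)$ is the true tail of the score.
- A *profile* is a nonincreasing function $Q:(0,1]\to[0,\infty]$.

## A Introduction

The AutoMS method of Zhang et al. [1] uses each clean observation both for fitting and for calibration, and then compares many detectors. Its FDR guarantee assumes that each score has bounded density and lies within $\kappa$ of a fixed function, except with probability $\zeta$. Among its rate conditions is
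$$nK(\kappa+\zeta)\to0. \tag{A.1}$$
If $\kappa$ has the parametric order $m^{-1/2}$, this allows only $nK=o(\sqrt m)$.

We ask how far the stability requirement can be relaxed without changing the procedure. We keep the density bound and work in the regime stated in the abstract. Under the assumption of [1], condition (A.1) can be replaced by $\kappa+K\zeta=o(u)$, and by nothing weaker (Theorem 4). Our main result drops the fixed limit function and assumes only a tail bound on the effect of one deletion. For every such bound, a single integral decides whether the worst-case FDR is controlled (Theorem 1).

The integral has a simple interpretation. To distort a tail of mass $u$, it is enough that training points in that tail move the scores of other points in that tail. Such pairs have probability about $u^2$. On training sets of probability $\delta$, a detector can therefore afford a step of height $Q(\delta u^2)$. Selection among $K$ detectors reaches down to $\delta\approx1/K$, and the steps taken at successive scales of $\delta$ add up.

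Earlier work falls into three groups.

(i) **Novelty detection with error rate control.** Bates et al. [2] control the FDR by sample splitting. AdaDetect [3], OptCS [4] and full-conformal novelty detection [5] allow model selection with finite-sample guarantees, using procedures different from AutoMS. Leave-one-out calibration is studied empirically in [6]. We know of no earlier necessary and sufficient stability condition for the Jackknife procedure itself.

(ii) **The Jackknife under stability.** Second-moment bounds for leave-one-out estimates go back to Rogers and Wagner [7]. Barber et al. [8] lose a term of order $\sqrt\zeta$ in the marginal coverage of one model. Training-conditional guarantees appear in [9, 10]; the failure probability in [10] contains a root of a mean stability parameter. Exponential bounds for uniformly stable finite-dimensional models are given in [11], and [12] surveys stability in cross-validation. Our Theorem 2 controls the relative error in a small tail. It is dimension-free and accepts any profile.

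(iii) **Uniform stability.** Following [13, 14], Nguyen-Cung and Nguyen [15] proved that a $\gamma$-uniformly stable loss in $[0,1]$ has generalization gap $O(\gamma\log(1/\delta)+\sqrt{\log(1/\delta)/m})$ with probability $1-\delta$. Dewasurendra [16] showed that this is sharp. Applied directly to a tail indicator smoothed over a width of order $u$, the bound would require $(\kappa+1/m)\log K=o(u^2)$. We need only $o(u)$, and we do not require uniform stability.

Our lower bound borrows from [16] the device of passing many random features through a ramp and a maximum, so that one extreme feature creates a bias. We add localization to the tail and step heights matched to $Q$. Our upper bound uses an exchangeable pair, as in [17], and iterates a tail recursion, as is done for size-bias couplings in [18].

## B The Procedure and the Detector Set

The training set $\mathcal D=(X_1,\dots,X_m)$ is i.i.d. from an inlier law $P_0$. The test set is $Z_1,\dots,Z_n$. A fixed subset of the test points are inliers, i.i.d. from $P_0$ and independent of $\mathcal D$. The others are outliers and may be arbitrary.

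Fix $\alpha\in(0,1)$, a truncation level $u\in(0,1)$, and a set $\mathcal G$ of $K$ detectors. In the notation of [1], $u=A_n/n$ and $K=\varpi_m$. For each detector define
$$s_j=S_{\mathcal D^{[-j]}}(X_j),\qquad \widehat G(t)=\frac1m\sum_{j=1}^m\mathbb I(s_j>t),\qquad R(t)=\sum_{i=1}^n\mathbb I(S_{\mathcal D}(Z_i)>t),$$
$$\bar t=\inf\{t:\widehat G(t)\le u\},\qquad L=\inf\{t\le\bar t:\ n\widehat G(t)\le\alpha\,(1\vee R(t))\},$$
with $\inf\emptyset=\infty$. The detector reports the test points whose scores exceed $L$. AutoMS selects a detector with the largest $R(L)$, breaking ties arbitrarily. The extra restriction $t>0$ in [1] has no effect on positive scores, such as those in our examples.

**Assumption 1** (Density). For each detector and an i.i.d. inlier sample $\mathcal D$ of size $m-1$ or $m$, the conditional law of $S_{\mathcal D}(Z)$ given $\mathcal D$ has a density bounded by $1$.

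A density bound $c_f$ reduces to this case on multiplying the scores, and hence $Q$, by $c_f$.

**Assumption 2** (Deletion stability). For each detector and an i.i.d. inlier sample $\mathcal D$ of size $m-1$ or $m$, the change $\Delta=|S_{\mathcal D}(Z)-S_{\mathcal D^{[-1]}}(Z)|$ satisfies
$$\mathbb P(\Delta>Q(p))\le p\qquad\text{for all }p\in(0,1].$$

The probability here is over both $\mathcal D$ and $Z$. In asymptotic statements $\alpha$ is fixed, while $m,n,K,u$ and the stability parameters vary along a sequence.

**Assumption 3** (Rates). $K\ge2$, $u\to0$ and $\log K=o(u\min\{m,n\})$.

Assumption 3 concerns sampling error, and we take it as given. The FDP bound (C.1) in the supplement of [1] tends to $\alpha$ only if $K/A_n^{2/3}\to0$ and $Kn/(mA_n^{2/3})\to0$. These two conditions imply our condition on $\log K$.

## C Main Results

For $0<a<K$ put
$$J(a)=\int_{au^2/K}^{u^2}Q(p)\,\frac{dp}{p}.$$
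Let $\mathrm{FDR}^*(Q)$ be the supremum of the FDR of AutoMS over all inlier laws, all outliers, and all sets of $K$ detectors satisfying Assumptions 1 and 2.

**Theorem 1** (Exact criterion). *Under Assumption 3, $\limsup\mathrm{FDR}^*(Q)\le\alpha$ if and only if $J(a)=o(u)$ for every fixed $a\in(0,1)$.*

Each direction has a quantitative form.

**Theorem 2** (Finite-sample bounds). *Suppose Assumptions 1 and 2 hold, and let $\varepsilon,\delta,u\in(0,1)$. There are universal constants $c_0,c_1>0$ with the following properties.*

*(i) If*
$$\frac1m\log\frac{2}{\varepsilon\delta}+\int_{c_0\varepsilon^4\delta u^2}^{u^2}Q(p)\,\frac{dp}{p}\le c_0\varepsilon^2u,$$
*then each detector satisfies*
$$\mathbb P\left(\sup_{t:\,G_{\mathcal D}(t)\ge u}\left|\frac{\widehat G(t)}{G_{\mathcal D}(t)}-1\right|>\varepsilon\right)\le\delta .$$

*(ii) If*
$$\frac1{\min\{m,n\}}\log\frac{2K}{\varepsilon\delta}+J(c_1\varepsilon^4\delta)\le c_1\varepsilon^2u,$$
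*then, with probability at least $1-\delta$, all $K$ detectors have $\mathrm{FDP}\le(1+\varepsilon)\alpha$.*

We do not claim that the powers of $\varepsilon$ are optimal.

**Theorem 3** (Lower bounds). *Suppose Assumption 3 holds. Fix $a,b>0$, and suppose that eventually $a<K$ and $J(a)\ge2bu\log(12/\alpha)$. Put*
$$\chi=1-\exp\left\{-a\left(\frac{\alpha}{72(2+b)}\right)^2\right\}.$$
*There are inlier laws and detector sets satisfying Assumptions 1 and 2 for which the following hold.*

*(i) If $b\le1-\alpha$, then for suitable outliers $\liminf\mathrm{FDR}\ge\alpha\{1+\chi b/(8+b)\}$.*

*(ii) If $b=8/\alpha$, then with no outliers $\liminf\mathrm{FDR}\ge\chi$.*

In these examples, the full fit and all $m$ leave-one-out fits of the miscalibrated detector are the same function. Comparing those fits would not reveal the failure.

Finally we return to the stability assumption of [1].

**Assumption 2′** (Learning stability). For each detector there is a fixed function $\mu$ such that $\mathbb P(|S_{\mathcal D}(Z)-\mu(Z)|>\kappa)\le\zeta$ for i.i.d. inlier samples $\mathcal D$ of size $m-1$ and $m$.

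**Theorem 4** (Exact criterion under learning stability). *Suppose Assumption 3 holds. The worst-case FDR of AutoMS under Assumptions 1 and 2′ has limit superior at most $\alpha$ if and only if $\kappa+K\zeta=o(u)$.*

Thus (A.1) can be relaxed by exactly a factor $KA_n$ in $\kappa$ and a factor $A_n$ in $\zeta$.

## D The Criterion for Specific Stability Assumptions

Evaluating $J(a)$ gives Table 1.

Table 1: Necessary and sufficient conditions for worst-case asymptotic FDR control under Assumptions 1 and 3. The exponent $q>0$ is fixed.

| Effect of one deletion | $Q(p)$ | Exact condition |
|---|---|---|
| $\Delta\le\kappa$ almost surely | $\kappa$ | $\kappa\log K=o(u)$ |
| $\mathbb P(\Delta>\kappa)\le\zeta$ | $\kappa$ if $p\ge\zeta$, otherwise $\infty$ | $\kappa\log K+\sqrt{K\zeta}=o(u)$ |
| $\mathbb P(\Delta>y)\le e^{-(y/\sigma)^q}$ | $\sigma\log^{1/q}(1/p)$ | $\sigma\log K\cdot\log^{1/q}(K/u)=o(u)$ |
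| $\mathbb P(\Delta>y)\le(\sigma/y)^q$ | $\sigma p^{-1/q}$ | $(K\sigma^q)^{1/(q+2)}=o(u)$ |

The polynomial dependence on $K$ in [1] comes from Chebyshev's inequality. Table 1 shows that it can be removed for light-tailed changes, while some polynomial dependence is unavoidable for heavy-tailed ones.

The failure can be complete. In the second row, suppose $K\to\infty$ and $(\kappa\log K+\sqrt{K\zeta})/u\to\infty$. Then Theorem 3(ii) applies for every $a$, and $\mathrm{FDR}^*(Q)\to1$.

For a positive example, let $S_{\mathcal D}(z)$ average a $[0,1]$-valued base score over all subsamples of size $k\le m-2$. This covers bounded kernel scores ($k=1$) and subsampled ensembles with infinitely many members. One deletion changes the score by at most $k/(m-1)$. If the score density is at most $c_f$, the criterion holds as soon as $c_fk\log K=o(um)$. For bounded $c_f$ and $k$, Assumption 3 alone is enough.

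The detectors in our lower bounds are artificial. They show what the stated assumptions can guarantee, and do not show that any standard detector fails.

## E Proofs

### E.1 Proofs of the Theorems

We first fix notation for one detector. Let
$$V_j=G_{\mathcal D}(s_j),\qquad F(v)=\frac1m\sum_{j=1}^m\mathbb I(V_j\le v).$$
For $v\in(0,1]$ and $y>0$ define the events
$$E_v^-(y)=\{F(v+y)\le v-y\},\qquad E_v^+(y)=\{F(v-y)\ge v+y\}.$$
Both are symmetric in $\mathcal D$ and shrink as $y$ grows. Lemmas E.1 and E.2 bound their probabilities. Lemma E.3 constructs the detector used in the lower bounds.

**Proof of Theorem 2.** (i) Take $c_0=10^{-8}$ and write $I$ for the integral in the hypothesis. For $i\ge0$ put
$$\omega=\varepsilon/5,\qquad \ell_i=(1+\omega)^i,\qquad v_i=\ell_iu/2,\qquad \delta_i=\delta\omega/(4\ell_i).$$

We check that Lemma E.2 applies to $(v_i,\omega,\delta_i)$ whenever $v_i\le1$. The lower limit of its integral is
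$$10^{-4}\omega^3\delta_iv_i^2=c_0\varepsilon^4\delta u^2\ell_i.$$
Since $I\ge2Q(u^2)$, that integral is at most $I+2Q(u^2)\log\ell_i\le\ell_iI$. Also $\log(2/\delta_i)\le6\ell_i\log(2/(\varepsilon\delta))$. The left side of (E.5) is therefore at most $6c_0\ell_i\varepsilon^2u\le\omega^2v_i/100$, as required.

Because $2\sum_i\delta_i\le\delta$, with probability at least $1-\delta$ we have
$$F((1+\omega)v_i)\ge(1-\omega)v_i,\qquad F((1-\omega)v_i)\le(1+\omega)v_i$$
for all $v_i\le1$. The second inequality is trivial when $v_i>1$.

Now let $g=G_{\mathcal D}(t)\ge u$. Note that $V_j<g$ implies $s_j>t$, and that $s_j>t$ implies $V_j\le g$. The largest $i$ with $(1+\omega)v_i<g$ gives
$$\widehat G(t)\ge(1-\omega)v_i\ge\frac{1-\omega}{(1+\omega)^2}\,g\ge(1-\varepsilon)g.$$
The smallest $i$ with $(1-\omega)v_i\ge g$ gives
$$\widehat G(t)\le(1+\omega)v_i\le\frac{(1+\omega)^2}{1-\omega}\,g\le(1+\varepsilon)g.$$

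(ii) Take $c_1=10^{-11}$ and now put $\omega=\varepsilon/3$. Part (i) applies to each detector with $(u/2,\omega,\delta/(2K))$ in place of $(u,\varepsilon,\delta)$.

Let $R_0(t)$ count the test inliers with score above $t$. Add fictitious independent inliers until there are $n$ of them. Conditionally on $\mathcal D$, apply part (i) to this sample and to the rule that always returns $S_{\mathcal D}$, whose profile is $Q=0$. A union bound shows that, with probability at least $1-\delta$, every detector satisfies
$$|\widehat G(t)-G_{\mathcal D}(t)|\le\omega G_{\mathcal D}(t),\quad R_0(t)\le(1+\omega)nG_{\mathcal D}(t)\qquad\text{whenever }G_{\mathcal D}(t)\ge u/2. \tag{E.1}$$

On this event $G_{\mathcal D}(\bar t)\ge u/2$. Otherwise continuity would give $t<\bar t$ with $G_{\mathcal D}(t)=u/2$. Then $\widehat G(t)\le u$, contrary to the definition of $\bar t$.

If $L=\infty$, the FDP is zero. Otherwise $L$ is finite because $\alpha<1$, and its infimum is attained because $\widehat G$ and $R$ are right-continuous step functions. Since $L\le\bar t$, we may use (E.1) at $L$:
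$$\mathrm{FDP}=\frac{R_0(L)}{1\vee R(L)}\le\frac{1+\omega}{1-\omega}\cdot\frac{n\widehat G(L)}{1\vee R(L)}\le(1+\varepsilon)\alpha.\qquad\square$$

**Proof of Theorem 3.** Take the numbers $p_0,\dots,p_r$ from Lemma E.3. Since $Q$ is nonincreasing,
$$J(a)\le\sum_{s=1}^r\int_{p_s}^{p_{s-1}}Q(p)\,\frac{dp}p\le\log(12/\alpha)\sum_{s=1}^rQ(p_s).$$
We can therefore choose $0\le d_s\le Q(p_s)/2$ with $\sum_s d_s=bu$. The resulting detector satisfies Assumptions 1 and 2.

Let an inlier consist of $K-1$ independent blocks, each with the law from Lemma E.3. Run one copy of the detector on each block. The last detector is a baseline that ignores $\mathcal D$ and returns $2(1-Y)$, with $Y$ taken from the first block. Include $n_1=\lceil\nu un\rceil=o(n)$ outliers, where the constant $\nu\ge0$ is chosen below. They have $Y=0$ in every block, so all their scores are at least $2$.

Write $R^*$ for the number of discoveries of AutoMS. If some detector has a threshold $t$ with
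$$\widehat G(t)>u,\qquad n\widehat G(t)\le\alpha R(t), \tag{E.2}$$
then its $L$ is at most $t$. Hence $R^*\ge R(t)$, and the FDP of AutoMS is at least $1-n_1/R(t)$.

By independence, the event $\mathcal L$ of Lemma E.3 occurs in some block with probability at least $\chi$. Conditionally on the index of the first such block, that block has its law given $\mathcal L$. Since $un\to\infty$, its detector satisfies, in conditional probability,
$$\widehat G(t_0)/u\to2+\alpha b/4,\qquad R(t_0)/(un)\to\nu+2+b/2. \tag{E.3}$$

For (ii), take $\nu=0$. The limits are $4$ and $2+4/\alpha$, so (E.2) holds with conditional probability tending to one. Every discovery is false, and $\liminf\mathrm{FDR}\ge\chi$.

For (i), define $\nu$ by $\alpha(\nu+2+b/2)=2+b/4$. Since $b\le1-\alpha$,
$$g^*:=\frac{\alpha\nu}{1-\alpha}=2+\frac{b(1-2\alpha)}{4(1-\alpha)}>1,$$
and in particular $\nu>0$. Fix $g\in(1,g^*)$. At $t=2(1-gu)$, the baseline has $\widehat G(t)/u\to g$ and $R(t)/(un)\to\nu+g$ in probability. As $g<\alpha(\nu+g)$, it satisfies (E.2) with probability tending to one. Letting $g\uparrow g^*$ shows that AutoMS has $\mathrm{FDP}\ge\alpha-o_P(1)$.

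When $\mathcal L$ occurs in some block, (E.3) gives (E.2) at $t_0$ with conditional probability tending to one, because $2+\alpha b/4<2+b/4$. In that case
$$\mathrm{FDP}\ge\frac{2+b/2}{\nu+2+b/2}-o_P(1)=\alpha\left(1+\frac b{8+b}\right)-o_P(1).$$
Taking expectations proves (i). $\square$

**Proof of Theorem 1.** Suppose $J(a)=o(u)$ for all $a\in(0,1)$. For fixed $\varepsilon$ and $\delta$, Theorem 2(ii) eventually applies and gives $\mathrm{FDR}^*(Q)\le(1+\varepsilon)\alpha+\delta$. Let $\varepsilon,\delta\downarrow0$.

Otherwise there is an $a\in(0,1)$ such that $J(a)/u$ is bounded away from zero along a subsequence. Theorem 3(i), with $b$ small enough, gives $\limsup\mathrm{FDR}^*(Q)>\alpha$. $\square$

**Proof of Theorem 4.** Suppose $\kappa+K\zeta=o(u)$. For each detector put
$$\rho=\mathbb P(|S_{\mathcal D}(Z)-\mu(Z)|>\kappa\mid\mathcal D),\qquad \beta=\frac1m\sum_j\mathbb I(|s_j-\mu(X_j)|>\kappa).$$
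Then $\mathbb E(\rho+\beta)\le2\zeta$. Markov's inequality and a union bound give $\max_{\mathcal G}(\rho+\beta)=o_P(u)$.

Let $G_\mu$ be the tail of $\mu(Z)$, and let $\widehat G_\mu$ be its empirical version on $\mathcal D$. Using Assumption 1 for the second inequality,
$$\widehat G_\mu(t+\kappa)-\beta\le\widehat G(t)\le\widehat G_\mu(t-\kappa)+\beta,\qquad |G_\mu(t\pm\kappa)-G_{\mathcal D}(t)|\le2\kappa+\rho .$$
Apply Theorem 2(i) with $Q=0$ to uniform variables, followed by the quantile transform and a union bound. This gives $\widehat G_\mu/G_\mu\to1$ in probability, uniformly over $\mathcal G$ and over $\{G_\mu\ge u/4\}$.

Hence, for any fixed $\omega$, the first part of (E.1) holds for all detectors with probability tending to one. The second part of (E.1), and the deduction of the FDP bound, use no stability. This proves sufficiency.

Conversely, suppose that along a subsequence $\kappa\ge\gamma u$ or $K\zeta\ge\gamma u$, for some $\gamma\in(0,1)$. Use Lemma E.3 with
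$$a=\gamma,\qquad b=\min\{1-\alpha,\gamma/2\},\qquad d_1=\dots=d_{r-1}=0,\qquad d_r=bu.$$
By part (i) of that lemma, Assumption 2′ holds in either case. The FDR calculation for Theorem 3(i) applies unchanged and gives a limit inferior greater than $\alpha$ along the subsequence. $\square$

### E.2 Supporting Lemmas

The first lemma shows that a deviation becomes less likely, by a fixed factor, each time it grows by the effect of one replacement.

**Lemma E.1** (One replacement). *Suppose Assumptions 1 and 2 hold. Let $v,\zeta\in(0,1]$, $\kappa=Q(\zeta)<\infty$, $\eta>0$ and $y\ge\kappa+\eta$. Put $d=4\kappa+\eta+1/m$. For either sign,*
$$\mathbb P(E_v^\pm(y+d))\le\frac v{v+y}\,\mathbb P(E_v^\pm(y))+\frac{5\zeta}{\eta v}.$$

*Proof.* Let $\rho_j=\mathbb P(|S_{\mathcal D}(Z)-S_{\mathcal D^{[-j]}}(Z)|>\kappa\mid\mathcal D)$, so that $\mathbb E\rho_j\le\zeta$. Since $G_{\mathcal D}$ is $1$-Lipschitz,
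$$\sup_t|G_{\mathcal D}(t)-G_{\mathcal D^{[-j]}}(t)|\le\kappa+\rho_j .$$
Define
$$U_j=G_{\mathcal D^{[-j]}}(s_j),\qquad W=\frac1m\sum_j\mathbb I(U_j\le v),\qquad\beta_1=\frac1m\sum_j\mathbb I(\rho_j>\eta).$$
Then $\mathbb E\beta_1\le\zeta/\eta$. We have $|U_j-V_j|\le y$ whenever $\rho_j\le\eta$, so
$$W\le v-y+\beta_1\ \text{ on }E_v^-(y),\qquad W\ge v+y-\beta_1\ \text{ on }E_v^+(y). \tag{E.4}$$

Form $\mathcal D'$ by replacing $X_1$ with an independent copy, and mark its quantities with primes. Given $\mathcal D'$, the variable $U_1$ is uniform on $[0,1]$, by Assumption 1 at size $m-1$. For every symmetric event $E$, therefore,
$$\mathbb P(U_1\le v,\ \mathcal D'\in E)=v\,\mathbb P(E),\qquad \mathbb P(U_1\le v,\ \mathcal D\in E)=\mathbb E(W\,\mathbb I_E).$$

For $j\ne1$, compare both $s_j$ and $s_j'$ with $S_{\mathcal D^{[-1,-j]}}(X_j)$. Assumption 2 at size $m-1$ gives $\mathbb P(|s_j-s'_j|>2\kappa)\le2\zeta$. Let $m\beta_2$ be the number of $j\ne1$ with $|s_j-s'_j|>2\kappa$. Every other $j\ne1$ satisfies
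$$|V_j-V_j'|\le|s_j-s_j'|+\sup_t|G_{\mathcal D}(t)-G_{\mathcal D'}(t)|\le4\kappa+\rho_1+\rho_1'.$$

The event $\mathcal B=\{\beta_2+\rho_1+\rho_1'>\eta\}$ has probability at most $4\zeta/\eta$. Outside $\mathcal B$ we have $F'(x)\le F(x+d)+d$ and $F(x)\le F'(x+d)+d$ for all $x$. So outside $\mathcal B$, if one of $\mathcal D,\mathcal D'$ lies in $E_v^\pm(y+d)$, the other lies in $E_v^\pm(y)$.

Combining these facts with (E.4) gives
$$v\,\mathbb P(E_v^-(y+d))\le\mathbb P(U_1\le v,\ \mathcal D\in E_v^-(y))+\frac{4\zeta}\eta\le(v-y)\,\mathbb P(E_v^-(y))+\frac{5\zeta}\eta,$$
$$(v+y)\,\mathbb P(E_v^+(y+d))-\frac\zeta\eta\le\mathbb P(U_1\le v,\ \mathcal D\in E_v^+(y+d))\le v\,\mathbb P(E_v^+(y))+\frac{4\zeta}\eta .$$
Both claims follow, since $(v-y)/v\le v/(v+y)$. $\square$

We now iterate, using a different quantile of $\Delta$ at each step. This is where the integral appears.

**Lemma E.2** (One tail level). *Suppose Assumptions 1 and 2 hold. Let $v\in(0,1]$ and $\varepsilon,\delta\in(0,1)$ satisfy*
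$$\frac{\log(2/\delta)}m+\int_{10^{-4}\varepsilon^3\delta v^2}^{v^2}Q(p)\,\frac{dp}p\le\frac{\varepsilon^2v}{100}. \tag{E.5}$$
*Then $\mathbb P(E_v^\pm(\varepsilon v))\le\delta$ for either sign.*

*Proof.* Put $\lambda=\varepsilon/9$ and $r=\lceil3\varepsilon^{-1}\log(2/\delta)\rceil$. Define
$$\zeta_i=10^{-4}\varepsilon^3\delta v^2e^{\lambda i},\qquad \eta_i=\frac{\lambda\varepsilon v}8e^{-\lambda i},\qquad d_i=4Q(\zeta_i)+\eta_i+\frac1m .$$
We have $r\le5\varepsilon^{-1}\log(2/\delta)$. Also $e^{\lambda r}\le(2/\delta)^{1/3}e^{1/9}$, so $\zeta_r\le v^2$. Monotonicity gives $\lambda Q(\zeta_i)\le\int_{\zeta_{i-1}}^{\zeta_i}Q(p)\,dp/p$, and $\sum_{i\ge1}e^{-\lambda i}\le1/\lambda$. By (E.5),
$$\sum_{i=1}^rd_i\le\frac{\varepsilon v}8+\frac{36}\varepsilon\cdot\frac{\varepsilon^2v}{100}\le\frac{\varepsilon v}2 .$$

Start at $y=\varepsilon v/2$ and apply Lemma E.1 with $(\zeta_i,\eta_i)$ in the order $i=r,r-1,\dots,1$. At every step $y\ge\varepsilon v/2\ge Q(\zeta_i)+\eta_i$, and
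$$\frac v{v+y}\le1-\frac\varepsilon3\le e^{-3\lambda}.$$
The final value of $y$ is at most $\varepsilon v$. Hence
$$\mathbb P(E_v^\pm(\varepsilon v))\le e^{-3\lambda r}+\sum_{i=1}^re^{-3\lambda(i-1)}\frac{5\zeta_i}{\eta_iv}\le\frac\delta2+\frac{40e^{1/3}\zeta_0}{\lambda^2\varepsilon v^2}.$$
The last term equals $0.324\,e^{1/3}\delta<\delta/2$. $\square$

**Lemma E.3** (A detector that overfits its tail). *Suppose Assumption 3 holds, and fix $a,b>0$ with $a<K$. Far enough along the sequence, there are $r\ge1$ and numbers $1\ge p_0>\dots>p_r>0$ with*
$$p_0\ge u^2,\qquad p_r\le au^2/K,\qquad p_{s-1}/p_s\le12/\alpha,$$
*and an inlier law having a $\mathrm{Unif}(0,1)$ coordinate $Y$. For any $d_1,\dots,d_r\ge0$ with sum $bu$, there is a detector with the following properties, where $\mu=2(1-Y)$ and $t_0=2(1-2u)$.*

*(i) Assumption 1 holds and $0\le S_{\mathcal D}-\mu\le2bu$. If only $d_r$ is nonzero, then $\mathbb P(S_{\mathcal D}(Z)\ne\mu(Z))\le au/K$ at sample sizes $m-1$ and $m$.*

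*(ii) If $2d_s\le Q(p_s)$ for all $s$, then Assumption 2 holds.*

*(iii) There is an event $\mathcal L$, determined by $\mathcal D$, with*
$$\mathbb P(\mathcal L)\ge\frac{2a}K\left(\frac\alpha{72(2+b)}\right)^2 .$$
*On $\mathcal L$, we have $S_{\mathcal D^{[-j]}}=S_{\mathcal D}$ for all $j$, and $G_{\mathcal D}(t_0)=(2+b/2)u$. Conditionally on $\mathcal L$, $\widehat G(t_0)/u\to2+\alpha b/4$ in probability.*

*Proof.* **The levels.** Put
$$\theta=\alpha/4,\qquad w=(2+b)u,\qquad N=\lceil2wm\rceil,\qquad\tau=\lceil(1-\theta)N\rceil .$$
By Assumption 3, $N\to\infty$ and $\log K=o(N)$. Eventually $N\le m-2$ and $N/(m-1)\le3w$. For $T\sim\mathrm{Bin}(N,1/2)$ define
$$H=\left\lfloor\frac1{2\,\mathbb P(T\ge\tau)}\right\rfloor,\qquad\pi_s=H\,\mathbb P(T\ge\tau+s),\qquad p_s=6w^2\pi_s .$$
Eventually $\pi_0\in[1/4,1/2]$, so $u^2\le p_0\le3w^2\le1$.

The ratio $\mathbb P(T=k+1)/\mathbb P(T=k)=(N-k)/(k+1)$ is at most $1/3$ for $k\ge\tau$. For large $N$ it is at least $\theta/2$ when $\tau\le k\le\tau+\theta N/4$. It follows that $\mathbb P(T=k)\ge\frac23\mathbb P(T\ge k)$ for $k\ge\tau$, and that
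$$\theta\pi_s/3\le\pi_{s+1}\le\pi_s/3\qquad(0\le s\le\theta N/4).$$

Let $r$ be the least index with $p_r\le au^2/K$. Then $1\le r=O(\log K)=o(N)$. This proves the claims about the $p_s$. Minimality of $r$ also gives
$$\pi_r\ge\frac{\theta a}{18(2+b)^2K}. \tag{E.6}$$

**The detector.** An inlier is $z=(Y,\xi_1,\dots,\xi_H)$, where the $\xi_h$ are fair bits and all coordinates are independent. The *committee* of a sample consists of its $N$ points with the smallest $Y$. Let $T_h(\mathcal D)$ count the committee members with $\xi_h=0$. Define
$$\varphi(k)=\sum_{s=1}^rd_s\,\mathbb I(k\ge\tau+s),\qquad S_{\mathcal D}(z)=2\Big\{1-Y+\mathbb I(Y\le w)\max_{h\le H}\xi_h\,\varphi(T_h(\mathcal D))\Big\}.$$
On the null set of samples with tied $Y$ values, put $S_{\mathcal D}=\mu$. Given the $Y$ values, the $T_h$ are independent $\mathrm{Bin}(N,1/2)$ variables. Deleting a point replaces at most one committee member, so it changes each $T_h$ by at most one.

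**Property (i).** Given $\mathcal D$ and the bits of $Z$, the score is an affine function of $Y$ with slope $-2$ on each of two intervals. Its density is therefore at most $1$. The bound on $S_{\mathcal D}-\mu$ is immediate. If only $d_r$ is nonzero, then
$$\mathbb P(S_{\mathcal D}(Z)\ne\mu(Z))\le w\pi_r=\frac{p_r}{6w}\le\frac{au}K.$$

**Property (ii).** For $\Delta$ to be nonzero, the deleted point must be in the committee and $Z$ must have $Y\le w$. This event depends only on the $Y$ values and has probability at most $3w^2$.

Fix $p$, and let $s$ be the least index with $2d_s>Q(p)$. If there is none, then $\Delta\le Q(p)$ almost surely. Otherwise, $\Delta>Q(p)$ also requires some $T_h$ to be at least $\tau+s$, either before or after the deletion. Given the $Y$ values, this has probability at most $2\pi_s$. Thus
$$\mathbb P(\Delta>Q(p))\le6w^2\pi_s=p_s.$$
Finally, $Q(p_s)\ge2d_s>Q(p)$ forces $p_s<p$.

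**Property (iii).** Let $\mathcal L$ be the event that one count $T_h$ equals $\tau+r+1$ and all the others are at most $\tau-1$. Then
$$\mathbb P(\mathcal L)\ge H\,\mathbb P(T=\tau+r+1)\,(1-\pi_0)\ge\frac{\pi_{r+1}}3\ge\frac{\theta\pi_r}9,$$
and (E.6) gives the stated bound.

On $\mathcal L$, after any one deletion, the exceptional count is still at least $\tau+r$ and the others are at most $\tau$. All $m+1$ fits therefore equal
$$2\{1-Y+bu\,\xi_h\,\mathbb I(Y\le w)\}.$$
This exceeds $t_0$ exactly when $Y<2u$, or when $2u\le Y<w$ and $\xi_h=1$. Hence $G_{\mathcal D}(t_0)=(2+b/2)u$.

The event $\mathcal L$ is independent of the $Y$ values. Since $um\to\infty$, the two ranges of $Y$ contain $(2+o_P(1))um$ and $(b+o_P(1))um$ training points. With probability tending to one, all these points belong to the committee.

Given $\mathcal L$, $h$ and the $Y$ values, the committee members with $\xi_h=1$ form a uniformly random subset of size $N-\tau-r-1=(\theta+o(1))N$. The number of them in the second range is hypergeometric. Its mean is $(\theta b+o_P(1))um$, and its variance is at most its mean. Chebyshev's inequality gives $\widehat G(t_0)/u\to2+\theta b$ in conditional probability. $\square$
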